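# Federated Minimax Optimization with Client Heterogeneity: Near-Optimal Communication and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated nonconvex-strongly-concave minimax optimization with $n$ clients that differ in their data and computing budgets, of which a random $P$ take part in each round. For condition number $\kappa$, Sharma, Panda and Joshi (2023) reach an $\epsilon$-stationary point in $O(\kappa^2/\epsilon^2)$ rounds under full participation and $O(\kappa^4/(P\epsilon^4))$ rounds under partial participation. Later work lowered these to $O(\kappa/\epsilon^2)$ and $O(\kappa^2/(P\epsilon^4))$. We give an algorithm that needs
$$\widetilde O\Big(\frac nP+\sqrt\kappa\Big(1+\frac{\sqrt n}{P}\Big)\frac1{\epsilon^2}\Big)$$
rounds under arbitrary data heterogeneity. To leading order, it also uses the optimal total number $\widetilde O(\kappa/\epsilon^4)$ of stochastic gradients. For zero-respecting algorithms with unlimited local computation, we prove a matching lower bound on rounds when $\kappa\ge n$ or $P\ge\sqrt n$. Under the averaged conditions that our analysis uses, the lower bound matches for all $n$ and $P$. The case $P=1$ gives a new $\widetilde O(n+\sqrt{n\kappa}/\epsilon^2)$ bound for finite sums of smooth, dual-concave components.

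## 1 Introduction

Robust, adversarial and fair learning lead to minimax problems, and their training data often remain on edge devices. A server must then work with clients that hold different distributions, compute at different speeds, and are only sometimes available. Sharma, Panda and Joshi [1] analyzed these three effects together for
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\Big\{F(x,y):=\sum_{i=1}^np_if_i(x,y)\Big\},\qquad p_i>0,\quad\sum_ip_i=1. \tag{1}$$

Their main theorem treats nonconvex-strongly-concave (NC-SC) losses. In that theorem, and in its improvement by Shen et al. [2], client sampling raises the number of rounds to order $\epsilon^{-4}$, however much the clients compute. Both results also lose polynomial factors in $\kappa$. We address both losses.

**Table 1.** NC-SC complexity with equal weights. Logarithms, lower-order terms, and the smoothness, gap, noise and heterogeneity constants are omitted.

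| Work | Unequal budgets | Gradients per client, $P=n$ | Rounds, $P=n$ | Rounds, $P\le n/2$ |
|---|---|---|---|---|
| Local SGDA [3] | no | $\kappa^4/(n\epsilon^4)$ | $\kappa^3/\epsilon^3$ | – |
| Fed-Norm-SGDA [1] | yes | $\kappa^4/(n\epsilon^4)$ | $\kappa^2/\epsilon^2$ | $\kappa^4/(P\epsilon^4)$ |
| FESS-GDA [2] | no | $\kappa^2/(n\epsilon^4)$ | $\kappa/\epsilon^2$ | $\kappa^2/(P\epsilon^4)$ |
| **Theorem 1** | yes | $\kappa/(n\epsilon^4)$ | $\sqrt\kappa/\epsilon^2$ | $\frac{\sqrt\kappa}{\epsilon^2}+\frac1P\min\{\frac{\sqrt{n\kappa}}{\epsilon^2},\frac{\kappa}{\epsilon^3}\}$ |

**Contributions.**

- **Upper bound.** Theorem 1 holds under the NC-SC assumptions of [1], including unequal weights, unequal budgets and multiplicative noise. Without multiplicative noise, it needs no bound on heterogeneity.
- **Lower bound.** Theorem 2 shows that additional local computation cannot improve our round complexity in the regimes stated in the abstract.
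- **Finite sums.** For smooth, dual-concave components, Corollary 2 improves the known coefficient $\min\{\sqrt n\,\kappa,n^{3/4}\sqrt\kappa\}$ of $\epsilon^{-2}$ [4, 5] to $\sqrt{n\kappa}$.
- **Nonconvex-concave (NC-C) problems.** Corollary 3 gives $\widetilde O(\epsilon^{-3})$ rounds and $\widetilde O(\epsilon^{-6})$ gradients for Moreau stationarity. The corresponding rates in [1, 2] are $\epsilon^{-4}$ and $\epsilon^{-8}$.

## 2 Related Work

### 2.1 Single-client minimax

**Stochastic problems.** The deterministic NC-SC complexity is $\widetilde\Theta(\sqrt\kappa/\epsilon^2)$ [6, 7]. SAPD+ [8] has leading stochastic term $\kappa/\epsilon^4$, which was recently proved optimal [9, 10]. Wu et al. [10] also identify a necessary additive term $\kappa^2/\epsilon^2$.

**Finite sums.** Under mean-squared smoothness, the complexity is $\widetilde\Theta(n+\min\{\sqrt n\,\kappa,n^{3/4}\sqrt\kappa\}/\epsilon^2)$ [4, 5]. For individually smooth components, Zhou [4] proves the lower bound $\Omega(n+\min\{\kappa,\sqrt{n\kappa}\}/\epsilon^2)$. That paper obtains $\widetilde O((n+\sqrt{n\kappa})/\epsilon^2)$ for bilinear coupling and leaves nonlinear coupling open.

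### 2.2 Distributed and federated minimax

Besides the methods in Table 1, SAGDA [11] uses control variates and has the same full-participation rates as [1]. FedSGDA-M [12] needs $O(\kappa^2/\epsilon^2)$ rounds. Its $\epsilon^{-3}$ sample complexity relies on smooth sample losses, which we do not assume.

**Relation to the closest work.** Our full-participation rate is the parallel counterpart of [10]. The main novelty is the cost of client sampling, and attaining it together with the optimal deterministic and statistical terms.

We borrow the following tools.

- Normalization by local work comes from [1, 13].
- A proximal outer loop that carries a gradient estimator across subproblems appears in [4].
- Anchored, recursive and nested variance reduction come from [14], [15] and [16].
- Inexact acceleration and Catalyst come from [17] and [18].
- Multilevel debiasing of proximal points comes from [19], and recursive regularization from [20]. Multilevel estimation and recursive regularization were applied to NC-SC problems in [10].

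Our new ingredients are a dual variance bound with no factor of $\kappa$ (Lemma 3(b)) and an accelerated solver that treats the primal sampling error as a martingale perturbation of the objective (Lemma 4).

## 3 Preliminaries

**Notation.** We write $w=(x,y)$, $\Phi(x)=\max_yF(x,y)$ and $\omega=n\max_ip_i$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. The initial point $w^{\rm in}$ satisfies
$$\Phi(x^{\rm in})-\inf\Phi\le\Delta,\qquad \Phi(x^{\rm in})-F(w^{\rm in})\le\Delta_y .$$

**Convergence metrics.** We seek $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$, and denote the number of rounds by $T$. As in [1], each round involves a fresh, uniformly random cohort of $P$ distinct clients. In our algorithm the server sends at most two points per round. At each point, a participating client $i$ returns the mean of $\tau_i\ge1$ fresh stochastic gradients.

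**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Concavity).** Every $f_i(x,\cdot)$ is concave, and $F(x,\cdot)$ is $\mu$-strongly concave. We set $\kappa=L/\mu$.

**Assumption 3 (Local variance).** Given the past, each stochastic gradient of $f_i$ at $w$ is unbiased and has variance at most $\sigma_L^2+\beta_L^2\|\nabla f_i(w)\|^2$.

**Assumption 4 (Heterogeneity).** For some $\beta_G\ge1$ and all $w$,
$$\sum_ip_i\|\nabla f_i(w)\|^2\le\sigma_G^2+\beta_G^2\|\nabla F(w)\|^2.$$
If $\beta_L=0$, we allow $\sigma_G=\infty$, with the convention $0\cdot\infty=0$.

The assumptions of [1, Theorem 1] imply these, after doubling $\sigma_G^2$. Define
$$V_\bullet(w,w')=\sum_ip_i\|\nabla_\bullet f_i(w)-\nabla_\bullet f_i(w')\|^2\qquad(\bullet\in\{x,y\}),$$
$$\mathcal B(x;y',y)=F(x,y)+\langle\nabla_yF(x,y),y'-y\rangle-F(x,y').$$
We use Assumptions 1 and 2 only through the **averaged conditions**
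$$\begin{gathered}V_x(w,w')+V_y(w,w')\le L^2\|w-w'\|^2,\\ V_y((x,y'),(x,y))\le2L\,\mathcal B(x;y',y),\qquad \mathcal B(x;y',y)\ge\tfrac\mu2\|y'-y\|^2.\end{gathered}\tag{2}$$
The second condition is the usual cocoercivity inequality for the smooth convex functions $-f_i(x,\cdot)$, averaged over $i$.

## 4 Algorithm for Heterogeneous Federated Minimax Optimization

In this section and Appendix B we divide all losses by $L$, so that $L=1$ and $\mu=1/\kappa$. Set
$$\sigma^2=\sigma_L^2\,n\sum_i\frac{p_i^2}{\tau_i}+\beta_L^2(\sigma_G^2+\beta_G^2\epsilon^2)\,n\max_i\frac{p_i}{\tau_i},\qquad \chi=\beta_G^2+\frac{\sigma_G}{\epsilon}, \tag{3}$$
$$m=n/\omega\ge1,\qquad Q=P/\omega,\qquad\nu=\sigma^2/(P\epsilon^2).$$
Throughout, $\eta>0$ is a sufficiently small absolute constant. Constants hidden by $\lesssim$ do not depend on $\eta$.

### 4.1 Limitations of generic variance reduction

Smoothness bounds the sampling variance of a gradient difference by the squared distance between its two points. In the dual variable, this can be $\kappa$ times the optimization error. A dual gradient error then costs another factor of $\kappa$.

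Concavity of the clients removes the first factor for the dual gradient, but not for the primal gradient. We therefore treat the two blocks differently. Dual gradients are compared with a fixed anchor, while primal gradients are tracked through consecutive short moves.

### 4.2 Proposed algorithm

**Estimators.** Let $\bar g_i(w)$ be the report of client $i$. For a cohort $\mathcal C$, put $\widehat G(w)=\frac nP\sum_{i\in\mathcal C}p_i\bar g_i(w)$.

- $\mathrm{Diff}(w,w';b,s)$ averages $\widehat G(w)-\widehat G(w')$ over $\lceil b/Q+\nu/s\rceil$ rounds. Within a round, both points use the same cohort.
- $\mathrm{Grad}(w;b,s)$ averages $\widehat G(w)$ over the same number of rounds if $b<m$. Otherwise it sends $w$ until every client has reported $r=\max\{1,\lceil P\nu/(ns)\rceil\}$ times. It then averages each client's first $r$ reports and combines these averages with weights $p_i$.

**Subproblems.** For $\lambda\in[\mu,1]$, let $\mathcal H_\lambda$ consist of the functions
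$$H(x,y)=F(x,y)+\|x\|^2-\tfrac{\lambda-\mu}2\|y\|^2+\text{an affine function}.$$
The server knows $H-F$. An *accelerated step* with parameters $(\lambda,\ell)$ and $\theta=\sqrt{\lambda/\ell}\le1$ uses a gradient estimate $g$ at $u$, where
$$u=\frac{\bar y+\theta v}{1+\theta},\qquad \bar y^+=u-\frac g\ell,\qquad v^+=(1-\theta)v+\theta u-\frac\theta\lambda g. \tag{4}$$

**Algorithm 1: $\mathrm{Epoch}(H,w_0,\hat g,a)$.** Here $H\in\mathcal H_\lambda$, and $\hat g$ estimates $\nabla F(w_0)$. Set
$$\theta=\tfrac{\sqrt\lambda}2,\quad K=1+\lceil\theta^{-1}\ln\tfrac1\eta\rceil,\quad J=\lceil2\ln\tfrac K\eta\rceil,\quad b=\tfrac{KJ}\eta,\quad s=\tfrac{\eta a}{KJ}.$$
Let $\mathsf D(w,w')$ be a fresh $\mathrm{Diff}(w,w';b,s)$ plus the exact gradient difference of $H-F$. The server keeps a point $w=(x,y)$ and a vector $h$. To *move to $w'$*, it sets $h\gets h+\mathsf D_x(w',w)$ and then $w\gets w'$.

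1. Set $g^0=\hat g+\nabla(H-F)(w_0)$, $w=w_0$, $h=g^0_x$ and $\bar y_0=v_0=y_0$.
2. For $k=0,\dots,K-1$:
   - form $u_k$ by (4) and move to $(x,u_k)$;
   - repeat $J$ times: move to $(x-h/3,u_k)$;
   - take step (4) with parameters $(\lambda,4)$ and $g_k=-g_y^0-\mathsf D_y(w,w_0)$.
3. Return $w$.

The routine $\mathrm{Restart}(H,w,\delta,a)$ performs $\lceil\log_2(2/\delta)\rceil$ repetitions of
$$w\gets\mathrm{Epoch}\big(H,w,\mathrm{Grad}(w;\chi^2/s,s),a\big),\qquad s=\eta\lambda a.$$

**Algorithm 2: $\mathrm{Solve}(H,w_0,\delta,a)$.** Put $\alpha=1/(2m)$. If $\lambda\ge\alpha$, return $\mathrm{Restart}(H,w_0,\delta,a)$. Otherwise set
$$H_u=H-\tfrac\alpha2\|y-u\|^2,\quad\theta=\sqrt{\tfrac{\lambda}{8\alpha}},\quad J'=\lceil\log_2\kappa\rceil,\quad a_j=\frac{\eta a\theta\,2^{-j}}{J'+1}.$$
Let $\mathcal R_j(u)=\mathrm{Restart}(H_u,w_0,\delta a_j/\kappa,a_j)$.

1. From $\bar y_0=v_0=y_0$, take $K'=\lceil\frac2\theta\ln\frac1{\eta\delta}\rceil$ steps (4) with parameters $(\lambda/4,2\alpha)$ and
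$$g=\alpha\Big(u-Y_0-\sum_{j=1}^{J'}2^j\iota_j(Y_j-Y'_{j-1})\Big).$$
Here $Y_j,Y'_j$ are the dual parts of independent runs of $\mathcal R_j(u)$, and the $\iota_j$ are independent Bernoulli$(2^{-j})$ variables. Terms with $\iota_j=0$ are not computed.
2. Return $\mathcal R_0(\bar y_{K'})$.

**Algorithm 3: $\mathrm{Refine}(H,w)$, for $H\in\mathcal H_\mu$.** Set $r=\lfloor\log_2\kappa\rfloor$, $\lambda_j=2^j\mu$, $\varrho=1/(\kappa(r+1))$ and $c_j=\eta\varrho^2/\lambda_j$. Start from $H^0=H$ and $w^{-1}=w$. For $j=0,\dots,r$, set
$$w^j=\mathrm{Solve}(H^j,w^{j-1},c_j,c_j),\qquad H^{j+1}=H^j-\tfrac{\lambda_j}2\|y-y^j\|^2.$$
Return $w^r$.

**Algorithm 4: Fed-AVR (federated accelerated variance reduction).** Let $S=\lceil\Delta/\epsilon^2\rceil$, $x_0=x^{\rm in}$ and $H_t=F+\|x-x_t\|^2$.

1. Let $y_0$ be the dual part of $\mathrm{Solve}\big(H_0,w^{\rm in},\frac{\Delta}{\kappa^2(\Delta+\Delta_y)},1\big)$.
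2. For $t=0,\dots,S-1$, set
$$w_{t+1}=\begin{cases}\mathrm{Solve}(H_t,w_t,10^{-3},10^{-3}),&\kappa\ge m,\\ \mathrm{Epoch}(H_t,w_t,\hat g_t,1),&\kappa<m.\end{cases}$$
3. Draw $t$ uniformly from $\{0,\dots,S-1\}$ and return the primal part of $\mathrm{Refine}(H_t,w_t)$.

**Anchors for $\kappa<m$.** Put $m_0=\min\{m,\kappa\chi^2\}$. Let $2^d$ be the largest power of two not exceeding $\min\{S,\sqrt{m_0/\kappa}\}$. The *level* of stage $t$ is the largest $j\le d$ such that $2^j$ divides $t$. At a stage of level $j$, set
$$\hat g_t=\begin{cases}\mathrm{Grad}(w_t;\kappa\chi^2/\eta,s_d),&j=d,\\ \hat g_{t-2^j}+\mathrm{Diff}(w_t,w_{t-2^j};b_j,s_j),&j<d,\end{cases}\tag{5}$$
where $b_j=(d+1)\kappa4^j/\eta$ and $s_j=\eta/((d+1)\kappa2^j)$.

## 5 Convergence Results

### 5.1 Nonconvex-Strongly-Concave (NC-SC) Case

**Theorem 1.** *Suppose Assumptions 1–4 hold, or more generally that (2) and Assumptions 3 and 4 hold. Let $\epsilon^2\le L\Delta$, and define $\sigma,\chi$ by (3). Run with accuracy parameter $c\epsilon$ for a small absolute constant $c$, Fed-AVR returns $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$, and*
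$$\mathbb E\,T=\widetilde O\Bigg(\underbrace{\frac{\sqrt\kappa L\Delta}{\epsilon^2}}_{\text{optimization}}+\underbrace{\frac{\kappa L\Delta\sigma^2}{P\epsilon^4}+\frac{\kappa^2\sigma^2}{P\epsilon^2}}_{\text{local noise}}+\underbrace{\frac{\min\{\sqrt{\omega n\kappa},\,\omega\kappa\chi\}L\Delta}{P\epsilon^2}+\frac{\min\{n,\omega\kappa^2\chi^2\}}P}_{\text{partial participation}}\Bigg).$$
*The hidden factor is polylogarithmic in $n$, $\kappa$ and $1+\Delta_y/\Delta$. It does not depend on $\epsilon$.*

The proof is in Appendix B.

**Remark 1.** The guarantee concerns the true objective (1), whatever the budgets $\tau_i$. For equal weights and $\beta_L=0$, we have $\sigma^2=\sigma_L^2/\tau$, where $\tau$ is the harmonic mean of the $\tau_i$. When $\sigma_G<\infty$, the cost of partial participation is $\widetilde O(\epsilon^{-3})$ with no polynomial dependence on $n$, for fixed $\omega$.

The next two corollaries follow by substitution, taking $\sigma_G=\infty$.

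**Corollary 1 (Communication and computation).** *Let $p_i=1/n$, $\beta_L=0$ and $L\Delta/\epsilon^2\ge\max\{\kappa,\sqrt n\}$. Take every $\tau_i$ equal to $\max\{1,\lceil\sqrt\kappa\sigma_L^2/((P+\sqrt n)\epsilon^2)\rceil\}$. Under arbitrary heterogeneity, the expected number of rounds and the expected total number of stochastic gradients are, respectively,*
$$\widetilde O\Big(\sqrt\kappa\Big(1+\frac{\sqrt n}P\Big)\frac{L\Delta}{\epsilon^2}\Big)\quad\text{and}\quad\widetilde O\Big(\frac{\kappa L\Delta\sigma_L^2}{\epsilon^4}+\sqrt\kappa(P+\sqrt n)\frac{L\Delta}{\epsilon^2}\Big).$$

**Corollary 2 (Finite sums).** *Under Assumptions 1 and 2 with $p_i=1/n$ and $\epsilon^2\le L\Delta$, an expected $\widetilde O(n+\sqrt{n\kappa}\,L\Delta/\epsilon^2)$ exact component gradients suffice.*

**Remark 2.** For $\kappa\ge n$, Corollary 2 matches the lower bound of [4, Theorem 4], whose instances satisfy our assumptions. In this range it answers the nonlinear-coupling question of [4] for dual-concave components. For $1\ll\kappa\ll n$, it improves even the bilinear upper bounds given there. The $n^{3/4}$ lower bounds of [4, 5] do not apply, because their components are not individually $L$-smooth.

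### 5.2 Lower bound on communication

An algorithm is *zero-respecting* if it starts at $0$ and obeys two rules.

- A client's queries are supported on coordinates that were nonzero in a gradient from an earlier round, or in one of its own earlier gradients in the current round.
- The output is supported on coordinates that were nonzero in some observed gradient.

A participating client may make any number of queries. Fed-AVR and the methods in Table 1 are zero-respecting when started at $0$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $1\le P\le n$, $\kappa\ge1/c$ and $\epsilon^2\le cL\Delta$. There is an instance with equal weights, exact gradients and $\Delta_y\le\Delta$, satisfying Assumptions 1 and 2, on which every zero-respecting algorithm with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ has*
$$\mathbb E\,T\ge c\Big[\frac nP+\Big(\sqrt\kappa+\frac{\min\{\kappa,\sqrt{n\kappa}\}}P\Big)\frac{L\Delta}{\epsilon^2}\Big].$$
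*If the instance need only satisfy (2), the minimum can be replaced by $\sqrt{n\kappa}$.*

The proof is in Appendix C.

**Remark 3.** The noise terms are also necessary. For $\kappa$ and $L\Delta/\epsilon^2$ above absolute constants, [10, Theorem 3.4] shows that reaching $\|\nabla\Phi\|\le\epsilon$ with probability $2/3$ requires $\Omega(\kappa L\Delta\sigma_L^2/\epsilon^4+\kappa^2\sigma_L^2/\epsilon^2)$ stochastic gradients. With identical clients and budget $\tau$, a round supplies at most $2P\tau$ of them. Markov's inequality transfers the bound to expected rounds.

### 5.3 Nonconvex-Concave (NC-C) Case

Let $\Phi_{1/2L}(x)=\min_{x'}\{\Phi(x')+L\|x'-x\|^2\}$.

**Corollary 3.** *Suppose Assumptions 1 and 3 hold with $\beta_L=0$, $p_i=1/n$ and $\tau_i=\tau$. Suppose every $f_i(x,\cdot)$ is concave and every $F(x,\cdot)$ has a maximizer within distance $D$ of $y^{\rm in}$. For $\epsilon\le\min\{LD,\sqrt{L\Delta}\}$, one can achieve $\mathbb E\|\nabla\Phi_{1/2L}(\hat x)\|^2\le\epsilon^2$ with*
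$$\mathbb E\,T=\widetilde O\Big(\frac nP+\Big(1+\frac{\sqrt n}P\Big)\frac{L^2D\Delta}{\epsilon^3}+\frac{\sigma_L^2L^3D^2(\Delta+LD^2)}{P\tau\epsilon^6}\Big).$$

*Proof.* Apply Theorem 1 to $f_i-\frac\mu2\|y-y^{\rm in}\|^2$ with $\mu=\epsilon^2/(LD^2)$. The new primal function $\Phi^\mu$ is $L$-weakly convex, and $0\le\Phi-\Phi^\mu\le\epsilon^2/(2L)$. Let $x^+$ attain the minimum defining $\Phi_{1/2L}(\hat x)$. Put $r=\|x^+-\hat x\|$ and $g=\|\nabla\Phi^\mu(\hat x)\|$. Then
$$\Phi^\mu(\hat x)-gr+\tfrac L2r^2\le\Phi(x^+)+Lr^2\le\Phi(\hat x)\le\Phi^\mu(\hat x)+\tfrac{\epsilon^2}{2L}.$$
Hence $\|\nabla\Phi_{1/2L}(\hat x)\|=2Lr\le4g+2\epsilon$. Rescaling $\epsilon$ finishes the proof. ∎

The bound on maximizers replaces two hypotheses of [1, Theorem 2]: bounded dual iterates and Lipschitz continuity in $x$.

## 6 Conclusion

With equal weights and small $\epsilon$, a cohort of $\sqrt n$ clients attains the optimal full-participation round and sample complexities up to logarithms, under arbitrary heterogeneity. For individually smooth clients with $\kappa<n$ and $P<\sqrt n$, a gap remains between our upper and lower bounds. Our analysis uses concavity, so it does not cover the PL and one-point-concave extensions in [1]. Fed-AVR has nested loops and needs the problem constants, and we have not evaluated it experimentally.

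## References

[1] P. Sharma, R. Panda, G. Joshi. Federated minimax optimization with client heterogeneity. arXiv:2302.04249.

[2] W. Shen, M. Huang, J. Zhang, C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. AISTATS 2024.

[3] P. Sharma, R. Panda, G. Joshi, P. Varshney. Federated minimax optimization: Improved convergence analyses and algorithms. ICML 2022.

[4] Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944.

[5] Y. Peng, Z. Tang, W. Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806.

[6] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI 2021.

[7] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS 2021.

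[8] X. Zhang, N. S. Aybat, M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. NeurIPS 2022.

[9] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206. See also Q. Zhou, arXiv:2609.30877.

[10] W. Wu et al. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.

[11] H. Yang, Z. Liu, X. Zhang, J. Liu. SAGDA: Achieving $O(\epsilon^{-2})$ communication complexity in federated min-max learning. NeurIPS 2022.

[12] X. Wu et al. Solving a class of non-convex minimax optimization in federated learning. arXiv:2310.03613.

[13] J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS 2020.

[14] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS 2013.

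[15] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH. ICML 2017. See also C. Fang, C. J. Li, Z. Lin, T. Zhang, SPIDER, NeurIPS 2018.

[16] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS 2018.

[17] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program. 2014.

[18] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS 2015.

[19] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS 2021.

[20] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS 2018.

[21] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 2020.

[22] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

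# Appendix

Appendix A records an inequality for accelerated steps. Appendix B proves Theorem 1, and Appendix C proves Theorem 2.

## A Background

**Lemma 1 (Accelerated step).** *Consider step (4). For a function $\psi$ and a fixed point $z$, let $\Lambda=\psi(\bar y)-\psi(z)+\frac\lambda2\|v-z\|^2$, and define $\Lambda^+$ likewise.*

*(a) Suppose $g$ has mean $\bar g$ and variance $\varsigma^2$, and that for all $y$,*
$$\tfrac\lambda2\|y-u\|^2-\zeta\le\psi(y)-\psi(u)-\langle\bar g,y-u\rangle\le\tfrac\ell2\|y-u\|^2+\zeta. \tag{6}$$
*Then $\mathbb E\Lambda^+\le(1-\theta)\Lambda+2\zeta+\varsigma^2/\ell$.*

*(b) If $\psi$ is $\lambda$-strongly convex and $\ell$-smooth with minimizer $z$, then $\|u-\bar y\|^2\le4\Lambda/\ell$ and $\psi(u)-\psi(z)\le6\Lambda$.*

*Proof.* (a) Put $v'=(1-\theta)v+\theta u$. Apply the upper bound in (6) at $\bar y^+$ and expand $\|v^+-z\|^2$. Since $\theta^2/\lambda=1/\ell$, the terms in $\|\bar g\|^2$ cancel, leaving
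$$\mathbb E\Lambda^+\le\psi(u)-\psi(z)+\tfrac\lambda2\|v'-z\|^2+\theta\langle\bar g,z-v'\rangle+\zeta+\varsigma^2/\ell.$$
We have $\theta(z-v')=\theta(z-u)+(1-\theta)(\bar y-u)$. Apply the lower bound in (6) at $z$ and at $\bar y$, and use $\|v'-z\|^2\le(1-\theta)\|v-z\|^2+\theta\|u-z\|^2$.

(b) We have $\|u-\bar y\|^2\le\theta^2\|v-\bar y\|^2\le4\theta^2\Lambda/\lambda$. Smoothness gives $\psi(u)-\psi(z)\le2(\psi(\bar y)-\psi(z))+\ell\|u-\bar y\|^2$. ∎

## B Convergence of Fed-AVR (Theorem 1)

Section B.1 states the lemmas, B.2 derives the theorem, and B.3 proves the lemmas. Guarantees for a subroutine are conditional on its inputs. All second moments below are finite, since the maps involved are Lipschitz and the noise variances grow at most quadratically.

Fix $H\in\mathcal H_\lambda$. It is $1$-strongly convex and $3$-smooth in $x$, and $\lambda$-strongly concave in $y$. Let $w^*=(x^*,y^*)$ be its saddle point, and define
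$$x_H(y)=\arg\min_xH(x,y),\qquad\varphi(y)=-\min_xH(x,y),\qquad G(y)=\varphi(y)-\varphi(y^*),$$
$$\mathcal E_H(w)=\|x-x^*\|^2+G(y),\qquad\|e\|_\lambda^2=\|e_x\|^2+\|e_y\|^2/\lambda,\qquad N(w)=\epsilon^2+\|\nabla F(w)\|^2.$$
We abbreviate $\mathcal E=\mathcal E_H$ and $N^*=N(w^*)$. The map $x_H$ is $1$-Lipschitz and $\nabla\varphi(y)=-\nabla_yH(x_H(y),y)$, so $\varphi$ is $3$-smooth. It is also $\lambda$-strongly convex.

### B.1 Intermediate Lemmas

**Lemma 2 (Estimators).** *Diff and Grad are unbiased.*

*(a) Block $\bullet$ of Diff has variance at most $V_\bullet(w,w')/b+s(N(w)+N(w'))$.*

*(b) Grad has variance at most $(\sigma_G^2+\beta_G^2\|\nabla F(w)\|^2)/b+sN(w)$, with the first term absent if $b\ge m$. It takes $\widetilde O(1+\min\{m,b\}/Q+\nu/s)$ expected rounds.*

**Lemma 3 (Subproblem geometry).** *For all $w$, $e$ and $\xi$:*

*(a) $\|x_H(y)-x^*\|^2+\lambda\|y-y^*\|^2\le2G(y)$.*

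*(b) $V_y(w,w^*)\le4\mathcal E(w)$, and $V_x(w,w^*)\le\|w-w^*\|^2\le2\mathcal E(w)/\lambda$.*

*(c) $\mathcal E(w)\le2\|\nabla_xH(w)\|^2+5G(y)$. Also $\|\nabla H(w)\|^2\lesssim\mathcal E(w)$ and $N(w)\lesssim N^*+\mathcal E(w)$.*

*(d) $\|x-x^*\|\le\|\nabla H(w)\|_\lambda$, and $\mathcal E_{H+\langle e,\cdot\rangle}(w)\le2\mathcal E_H(w)+4\|e\|_\lambda^2$.*

*(e) The function $\varphi^\xi(y)=-\min_x\{H(x,y)+\langle\xi,x\rangle\}$ is convex and $1$-smooth in $\xi$. Moreover, $G(y)\le2(\varphi^\xi(y)-\varphi^\xi(y^*))+3\|\xi\|^2$.*

**Lemma 4 (One epoch).** *Let $a\in(0,1]$ and $e=\hat g-\nabla F(w_0)$. Epoch takes $\widetilde O\big(\lambda^{-1/2}+\frac1{\lambda Q}+\frac\nu{\lambda a}\big)$ rounds, and its output satisfies*
$$\mathbb E\,\mathcal E(w)\le10^{-3}\big(\mathcal E(w_0)+aN^*\big)+5\|e\|_\lambda^2.$$

**Lemma 5 (Subproblem solver).** *For $\delta,a\in(0,1]$, the output of Solve satisfies $\mathbb E\,\mathcal E(w)\le\delta\mathcal E(w_0)+aN^*$. Up to logarithms in $n,\kappa,1/\delta$, its expected number of rounds is at most*
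$$\lambda^{-1/2}+\frac{\min\{1/\lambda,\sqrt{m/\lambda}\}+\min\{m,\chi^2/(\lambda a)\}}Q+\frac\nu{\lambda a}.$$

**Lemma 6 (Refinement).** *The output $\hat w$ of $\mathrm{Refine}(H,w)$ satisfies $\mathbb E\|\nabla H(\hat w)\|^2\lesssim(\mathcal E(w)+N^*)/\kappa^2$. Its expected number of rounds is*
$$\widetilde O\Big(\sqrt\kappa+\frac{\min\{\kappa,\sqrt{m\kappa}\}+\min\{m,\kappa^2\chi^2\}}Q+\kappa^2\nu\Big).$$

For the outer loop, let $w_t^*$ be the saddle point of $H_t$, and put
$$A_t=\mathcal E_{H_t}(w_t),\qquad E_t=\mathcal E_{H_t}(w_{t+1}),\qquad D_t=\|x_t-x_t^*\|^2\le A_t.$$
Stationarity of $w_t^*$ gives $N(w_t^*)=\epsilon^2+4D_t$. Write $\Sigma_A=\sum_{t<S}\mathbb EA_t$, and define $\Sigma_E,\Sigma_D$ likewise.

**Lemma 7 (Anchors).** *If $\kappa<m$, the errors $e_t=\hat g_t-\nabla F(w_t)$ satisfy*
$$\sum_{t<S}\mathbb E\|e_t\|_\mu^2\lesssim\eta(\Sigma_A+\Sigma_E+S\epsilon^2).$$
*Computing all the $\hat g_t$ takes $\widetilde O\big(m_0/Q+S(1+\sqrt{m_0\kappa}/Q+\kappa\nu)\big)$ expected rounds.*

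### B.2 Proof of Theorem 1

**Initialization.** The point $x_0^*$ minimizes $\Phi+\|\cdot-x_0\|^2$, so $D_0\le\Delta$. The maximizer of $F(x,\cdot)$ is $\kappa$-Lipschitz in $x$, so
$$\|y^{\rm in}-y_0^*\|\le\sqrt{2\kappa\Delta_y}+\kappa\sqrt\Delta.$$
Hence $\mathcal E_{H_0}(w^{\rm in})\lesssim\kappa^2(\Delta+\Delta_y)$. Since $N(w_0^*)\le5\Delta$, Lemma 5 gives $\mathbb EA_0\lesssim\Delta$.

**Outer loop.** Use Lemma 5 if $\kappa\ge m$, and Lemmas 4 and 7 otherwise. In either case,
$$\Sigma_E\le10^{-3}(5\Sigma_A+S\epsilon^2)+C\eta(\Sigma_A+\Sigma_E+S\epsilon^2).$$
For small $\eta$, it follows that
$$\Sigma_E\le10^{-2}(\Sigma_A+S\epsilon^2). \tag{7}$$

The Moreau envelope satisfies
$$\Phi_{1/2}(x_{t+1})\le\Phi(x_t^*)+\|x_t^*-x_{t+1}\|^2\le\Phi_{1/2}(x_t)-D_t+E_t.$$
Thus $\Sigma_D\le\Delta+\Sigma_E$. Since $H_{t+1}-H_t$ is affine, Lemma 3(d) gives
$$A_{t+1}\le2E_t+16\|x_{t+1}-x_t\|^2\le34E_t+32D_t.$$
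Therefore $\Sigma_A\le\mathbb EA_0+32\Delta+66\Sigma_E$. By (7) and $\Delta\le S\epsilon^2$, we obtain $\Sigma_A\lesssim S\epsilon^2$.

**Output.** For any $w$, strong concavity and smoothness give
$$\|\nabla\Phi(x)\|\le\|\nabla_xF(w)\|+\kappa\|\nabla_yF(w)\|.$$
We have $\nabla F(w)=\nabla H_t(w)-(2(x-x_t),0)$. Lemma 3(d) gives $\|x-x_t\|\le\sqrt\kappa\|\nabla H_t(w)\|+\sqrt{D_t}$. Hence
$$\|\nabla\Phi(x)\|^2\lesssim D_t+\kappa^2\|\nabla H_t(w)\|^2.$$
Apply Lemma 6 and average over $t$ to get $\mathbb E\|\nabla\Phi(\hat x)\|^2\lesssim\epsilon^2+\Sigma_A/S\lesssim\epsilon^2$. Replacing $\epsilon$ by $c\epsilon$ gives the stated accuracy.

**Rounds.** Since $\chi\ge1$, we have $\min\{\kappa,\sqrt{m\kappa}\}\le\sqrt{m_0\kappa}$. If $\kappa\ge m$, we also have $m_0\le\sqrt{m_0\kappa}$. Adding the costs in Lemmas 4–7 yields
$$\widetilde O\Big(S\Big(\sqrt\kappa+\frac{\sqrt{m_0\kappa}}Q+\kappa\nu\Big)+\frac{\min\{m,\kappa^2\chi^2\}}Q+\kappa^2\nu\Big).$$
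Substituting $m,m_0,Q,\nu$ and undoing the normalization proves the theorem. ∎

### B.3 Proofs of the Intermediate Lemmas

**Proof of Lemma 2.** Each client participates with probability $P/n$, so $\widehat G$ is unbiased. For fixed vectors $z_i$, sampling without replacement gives
$$\operatorname{Var}\Big(\frac nP\sum_{i\in\mathcal C}p_iz_i\Big)\le\frac nP\sum_ip_i^2\|z_i\|^2\le\frac1Q\sum_ip_i\|z_i\|^2.$$
By Assumptions 3 and 4, the local noise at $w$ adds variance at most
$$\frac nP\sum_i\frac{p_i^2}{\tau_i}\big(\sigma_L^2+\beta_L^2\|\nabla f_i(w)\|^2\big)\le\nu N(w).$$
Averaging over rounds proves (a), and proves (b) for $b<m$.

For $b\ge m$, only the centered local noise remains. Its variance is at most $P\nu N(w)/(nr)\le sN(w)$. The probability that some client is absent from $k$ consecutive rounds is at most $ne^{-kP/n}$. Collecting $r$ reports from everyone therefore takes $O(r\frac nP\log2n)$ expected rounds. Finally, $n/P=m/Q$. ∎

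**Proof of Lemma 3.** (a) Since $\nabla_yH(w^*)=0$,
$$G(y)=\mathcal B(x^*;y,y^*)+\tfrac{\lambda-\mu}2\|y-y^*\|^2+\big[H(x^*,y)-H(x_H(y),y)\big]. \tag{8}$$
The bracket is at least $\frac12\|x^*-x_H(y)\|^2$, and (2) bounds $\mathcal B$ from below.

(b) Passing through $(x^*,y)$ and using (2) and (8),
$$V_y(w,w^*)\le2\|x-x^*\|^2+4\mathcal B(x^*;y,y^*)\le4\mathcal E(w).$$
The other bound follows from (2) and (a).

(c) We have $\|x-x_H(y)\|\le\|\nabla_xH(w)\|\le3\|x-x_H(y)\|$. With (a), this gives the first claim and $\|\nabla_xH(w)\|^2\lesssim\mathcal E(w)$. Jensen's inequality and (b) give $\|\nabla_yF(w)-\nabla_yF(w^*)\|^2\le4\mathcal E(w)$. Moreover,
$$\nabla H(w)-\big(\nabla F(w)-\nabla F(w^*)\big)=\big(2(x-x^*),-(\lambda-\mu)(y-y^*)\big),$$
whose squared norm is at most $4\mathcal E(w)$. So both $\|\nabla H(w)\|^2$ and $\|\nabla F(w)-\nabla F(w^*)\|^2$ are $\lesssim\mathcal E(w)$.

(e) As a function of $-\xi$, $\varphi^\xi(y)$ is the conjugate of a $1$-strongly convex function. It is therefore convex and $1$-smooth, with
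$$0\le\varphi^\xi(y)-\varphi(y)+\langle\xi,x_H(y)\rangle\le\tfrac12\|\xi\|^2. \tag{9}$$
Writing $G=G(y)$ and using (a),
$$\varphi^\xi(y)-\varphi^\xi(y^*)\ge G-\|\xi\|\sqrt{2G}-\tfrac12\|\xi\|^2\ge\tfrac12G-\tfrac32\|\xi\|^2.$$

(d) Strong monotonicity of $(\nabla_xH,-\nabla_yH)$ and Cauchy–Schwarz give
$$\|x-x^*\|^2+\lambda\|y-y^*\|^2\le\|\nabla H(w)\|_\lambda^2.$$
In particular, adding $\langle e,\cdot\rangle$ moves $x^*$ by at most $\|e\|_\lambda$.

The perturbed dual function is $\tilde\varphi(y)=\varphi^{e_x}(y)-\langle e_y,y\rangle$. Put $c_*=\varphi(y^*)-\langle e,w^*\rangle$. By (9) and (a),
$$G-\|e\|_\lambda\sqrt{2G}\le\tilde\varphi(y)-c_*\le G+\|e\|_\lambda\sqrt{2G}+\tfrac12\|e\|_\lambda^2.$$
The left side is at least $-\frac12\|e\|_\lambda^2$. Hence $\tilde\varphi(y)-\min\tilde\varphi\le2G+\frac32\|e\|_\lambda^2$. Adding the bound on the squared primal distance proves (d). ∎

**Proof of Lemma 4.** There are $K(J+2)$ calls to Diff, which gives the round count. We first assume $e=0$ and put $A=\mathcal E(w_0)$.

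Along the moves, $\xi=h-\nabla_xH(w)$ is a martingale starting at zero. Let $w^k=(x^k,u_k)$, $h_k$ and $\xi_k$ be the values when $g_k$ is formed, and set $\xi_{-1}=0$. Define
$$M=\mathbb E\|\xi_{K-1}\|^2,\qquad R=\max_k\mathbb E\|h_k\|^2,\qquad W=\max_k\mathbb E\|g_k+\nabla_yH(w^k)\|^2.$$
Let $R'$ and $U$ be the maxima of $\mathbb E\|h\|^2$ and $\mathbb E\,\mathcal E(w)$ over all times in the epoch, including the start. By Lemmas 2 and 3(c), the expected local-noise term in each Diff call is at most $\bar s=Cs(N^*+U)$. Put
$$Z=M+K(R+W+\bar s).$$
We bound the trajectory in terms of $Z$, and then bound $Z$ in terms of the trajectory.

*Step 1: acceleration on a moving objective.* Let $\varphi_k=\varphi^{\xi_k}$ and $\bar g_k=-\nabla_yH(w^k)$. The vector $h_k$ is the exact gradient at $x^k$ of the $1$-strongly convex function $H(\cdot,u_k)+\langle\xi_k,\cdot\rangle$. So $x^k$ is within $\|h_k\|$ of its minimizer and has suboptimality at most $\frac12\|h_k\|^2$. Consequently,
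$$\varphi_k(y)\ge-H(x^k,y)-\langle\xi_k,x^k\rangle\ge\varphi_k(u_k)+\langle\bar g_k,y-u_k\rangle+\tfrac\lambda2\|y-u_k\|^2-\tfrac12\|h_k\|^2.$$
Also, $\varphi_k$ is $3$-smooth and $\|\nabla\varphi_k(u_k)-\bar g_k\|\le\|h_k\|$. Thus (6) holds with $\ell=4$ and $\zeta=\frac12\|h_k\|^2$.

Define
$$\Psi_k=\varphi_{k-1}(\bar y_k)-\varphi_{k-1}(y^*)+\tfrac\lambda2\|v_k-y^*\|^2.$$
The points $\bar y_k,v_k$ are fixed before the moves of iteration $k$, and $\xi_k-\xi_{k-1}$ is centered given that history. Use Lemma 3(e), with smoothness in $\xi$ at $\bar y_k$ and convexity in $\xi$ at $y^*$. It shows that replacing $\varphi_{k-1}$ by $\varphi_k$ raises $\mathbb E\Psi_k$ by at most $\frac12\mathbb E\|\xi_k-\xi_{k-1}\|^2$. Lemma 1(a) then gives
$$\mathbb E\Psi_{k+1}\le(1-\theta)\mathbb E\Psi_k+\tfrac12\mathbb E\|\xi_k-\xi_{k-1}\|^2+R+W/4.$$
The expected squared increments sum to $M$. Also $\Psi_0\le2A$ and $1/\theta\le K$. By Lemma 3(e), the unperturbed potential $\Lambda_k=G(\bar y_k)+\frac\lambda2\|v_k-y^*\|^2$ therefore satisfies
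$$\mathbb E\Lambda_k\lesssim(1-\theta)^kA+Z.$$

*Step 2: the trajectory.* Lemma 1(b) gives $G(u_k)\le6\Lambda_k$ and $\|u_k-\bar y_k\|^2\le\Lambda_k$. Since $\nabla_xH(w^k)=h_k-\xi_k$, Lemma 3(c) yields
$$\mathbb E\,\mathcal E(w^k)\lesssim(1-\theta)^kA+Z. \tag{10}$$
We have $u_0=y_0$ and $u_k-u_{k-1}=(u_k-\bar y_k)-g_{k-1}/4$. By (10) and Lemma 3(c),
$$Y:=\max_{k\ge1}\mathbb E\|u_k-u_{k-1}\|^2\lesssim A+Z.$$
Initially $\|h\|^2\lesssim A$. After any dual move, therefore, $\mathbb E\|h\|^2\lesssim A+R+Y+\bar s\lesssim A+Z$.

The map $x\mapsto x-\frac13\nabla_xH(x,u_k)$ is $\frac23$-Lipschitz. So each primal move satisfies
$$\mathbb E\|h^+\|^2\le\big(\tfrac49+\tfrac1{9b}\big)\mathbb E\|h\|^2+\bar s\le\tfrac59\mathbb E\|h\|^2+\bar s.$$
Hence $R'\lesssim A+Z$. Lemma 3(c) then gives $U\lesssim A+Z$.

*Step 3: the errors.* Since $(5/9)^J\le\eta/K$, the last recursion gives
$$R\le\eta R'/K+3\bar s.$$
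Lemma 3(b) gives $\mathbb EV_y(w^k,w_0)\le16U$, so
$$W\le16U/b+\bar s.$$
Summing the variances of all moves gives
$$M\le K(Y+JR')/b+K(J+1)\bar s.$$
Substitute $KJ/b=\eta$ and $KJs=\eta a$, and use Step 2. We get $Z\lesssim\eta(A+Z)+\eta aN^*$, so $Z\lesssim\eta(A+aN^*)$ for small $\eta$. Since $(1-\theta)^{K-1}\le\eta$, (10) shows that
$$\mathbb E\,\mathcal E(w^{K-1})\lesssim\eta(A+aN^*). \tag{11}$$

*Step 4: an inexact anchor.* For general $e$, the run is exactly a run with zero anchor error on $H'=H+\langle e,\cdot\rangle$. By Lemma 3(d), the saddle point $w'$ of $H'$ has $\mathcal E_H(w')\le4\|e\|_\lambda^2$. Hence $N(w')\lesssim N^*+\|e\|_\lambda^2$. Apply (11) to $H'$ and use Lemma 3(d) in both directions:
$$\mathbb E\,\mathcal E_H(w)\le C\eta\big(\mathcal E_H(w_0)+aN^*+\|e\|_\lambda^2\big)+4\|e\|_\lambda^2.$$
This proves the lemma for small $\eta$. ∎

**Proof of Lemma 5.** We begin with Restart, for any $\lambda\in[\mu,1]$. Since $\sigma_G^2+\beta_G^2\|\nabla F(w)\|^2\le\chi^2N(w)$, its anchor satisfies
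$$\mathbb E\|e\|_\lambda^2\le2\eta aN(w)\lesssim\eta a(N^*+\mathcal E(w)).$$
By Lemma 4, each repetition gives $\mathbb E\,\mathcal E(w^+)\le\frac12\mathcal E(w)+\frac a2N^*$. So Restart has the claimed accuracy, at expected cost
$$\widetilde O\Big(\lambda^{-1/2}+\frac{1/\lambda+\min\{m,\chi^2/(\lambda a)\}}Q+\frac\nu{\lambda a}\Big). \tag{12}$$
This settles the case $\lambda\ge\alpha$, where $1/\lambda\le\sqrt{2m/\lambda}$.

Now let $\lambda<\alpha$. Then $H_u\in\mathcal H_{\lambda+\alpha}$; write $w_u=(x_u,y_u)$ for its saddle point. The envelope
$$\psi(u)=\min_y\{\varphi(y)+\tfrac\alpha2\|y-u\|^2\}$$
is $\alpha$-smooth and $\lambda/2$-strongly convex. It has gradient $\alpha(u-y_u)$, minimizer $y^*$ and minimum $\varphi(y^*)$.

Put $\Gamma(u)=\psi(u)-\psi(y^*)$, and let $G_u$ be the dual gap for $H_u$. Then $G(y)\le G_u(y)+\Gamma(u)$. Since $x_u=x_H(y_u)$, Lemma 3(a) gives $\|x_u-x^*\|^2\le2\Gamma(u)$. Hence
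$$\mathcal E_H(w)\le2\mathcal E_{H_u}(w)+5\Gamma(u). \tag{13}$$
Write $A=\mathcal E_H(w_0)$. By (13) at $w_u$ and Lemma 3(b,c),
$$N(w_u)\lesssim N^*+\Gamma(u),\qquad\mathcal E_{H_u}(w_0)\le\tfrac32\|w_0-w_u\|^2\lesssim\kappa(A+\Gamma(u)).$$
With $B(u)=\delta A+N^*+\Gamma(u)$, the guarantee for Restart becomes
$$\mathbb E\,\mathcal E_{H_u}(\mathcal R_j(u))\lesssim a_jB(u),\qquad\alpha\,\mathbb E\|Y_j-y_u\|^2\lesssim a_jB(u). \tag{14}$$

The mean of $g$ telescopes, so its bias is $\beta=\alpha(y_u-\mathbb EY_{J'})$. Its summands are independent. From (14) and $2^{J'}\ge\kappa\ge1/\lambda$,
$$\frac{\|\beta\|^2}\lambda\lesssim a_0B(u),\qquad\frac{\operatorname{Var}(g)}\alpha\lesssim\sum_{j=0}^{J'}2^ja_jB(u)=\eta a\theta B(u).$$
By Young's inequality, (6) holds for $\psi$ with parameters $(\lambda/4,2\alpha)$ and $\zeta=2\|\beta\|^2/\lambda$.

Let $\Lambda_k=\Gamma(\bar y_k)+\frac\lambda8\|v_k-y^*\|^2$. Lemma 1(b) gives $\Gamma(u_k)\le6\Lambda_k$. For small $\eta$, Lemma 1(a) therefore gives
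$$\mathbb E\Lambda_{k+1}\le(1-\theta/2)\mathbb E\Lambda_k+C\eta a\theta(\delta A+N^*).$$
Since $\Lambda_0\le2A$, we obtain $\mathbb E\Lambda_{K'}\lesssim\eta(\delta A+aN^*)$. Applying (13) and (14) to the last call proves the accuracy claim.

By (12), $\mathcal R_j$ costs $\widetilde O(\sqrt m+m/Q+\nu m/a_j)$ expected rounds. The $j$th summand is computed with probability $2^{-j}$, so one step costs $\widetilde O(\sqrt m+m/Q+\nu m/(a\theta))$. There are $\widetilde O(1/\theta)$ steps, and $\theta=\sqrt{m\lambda}/2$. The total is $\widetilde O(\lambda^{-1/2}+\sqrt{m/\lambda}/Q+\nu/(\lambda a))$, and $\sqrt{m/\lambda}\le1/\lambda$ in this case. ∎

**Proof of Lemma 6.** The cost follows from Lemma 5, since $\lambda_jc_j=\eta\varrho^2$. Put $B=\mathcal E_H(w)+N^*$, and let a subscript $j$ refer to $H^j$. All the $H^j$ share the same map $x_H$. We prove by induction that
$$\mathbb E\,\mathcal E_j(w^j)\le\varrho^2B/\lambda_j. \tag{15}$$

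We have $\varphi_{i+1}\ge\varphi_i$, with equality at $y^i$. Therefore
$$G_{i+1}(y^i)\le G_i(y^i),\qquad\min\varphi_{i+1}-\min\varphi_i\le G_i(y^i).$$
Passing from $x^i$ through $x_i^*$ and $x_H(y^i)$ to $x_{i+1}^*$, Lemma 3(a) and the first inequality give $\mathcal E_{i+1}(w^i)\le16\mathcal E_i(w^i)$. Lemma 3(a) and the second inequality give
$$\mathcal E_0(w_j^*)\le3G_0(y_j^*)\le3\sum_{i<j}G_i(y^i).$$
Suppose (15) holds below $j$. Since $\sum_i\varrho^2/\lambda_i\le2$, both $\mathbb E\,\mathcal E_j(w^{j-1})$ and $\mathbb EN(w_j^*)$ are $\lesssim B$. This is also true for $j=0$. Lemma 5 now gives (15) for small $\eta$.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. By (15), $\|y^j-y_j^*\|_{L^2}\lesssim\varrho\sqrt B/\lambda_j$. Since $\nabla\varphi_{j+1}(y_j^*)=\lambda_j(y_j^*-y^j)$, we also have $\|y_{j+1}^*-y_j^*\|\le\|y^j-y_j^*\|$. Summing a geometric series gives $\|y^r-y^j\|_{L^2}\lesssim\varrho\sqrt B/\lambda_j$. Finally,
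$$\nabla H(w^r)=\nabla H^r(w^r)+\Big(0,\sum_{j<r}\lambda_j(y^r-y^j)\Big).$$
The first term has $L^2$ norm $\lesssim\varrho\sqrt B$, by Lemma 3(c) and $\lambda_r>1/2$. Hence $\|\nabla H(w^r)\|_{L^2}\lesssim(r+1)\varrho\sqrt B=\sqrt B/\kappa$. ∎

**Proof of Lemma 7.** The function $\rho=(V_x+\kappa V_y)^{1/2}$ obeys the triangle inequality. Passing through $w_r^*$, Lemma 3(b) gives $\rho(w_r,w_{r+1})^2\le12\kappa(A_r+E_r)$. Hence
$$\rho(w_t,w_{t-2^j})^2\le12\kappa\,2^j\sum_{r=t-2^j}^{t-1}(A_r+E_r).$$
Put $\Sigma_N=\sum_{t<S}\mathbb EN(w_t)$. By Lemma 3(c), $S\epsilon^2\le\Sigma_N\lesssim S\epsilon^2+\Sigma_A$.

The fresh errors of the calls in (5) are martingale differences, so their second moments add. An error created at level $j$ enters at most $2^j$ of the estimates $\hat g_t$. For fixed $j<d$, the windows $[t-2^j,t)$ are disjoint. By Lemma 2, the contribution of this level to $\sum_t\mathbb E\|e_t\|_\mu^2$ is at most
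$$\frac{12\kappa4^j}{b_j}(\Sigma_A+\Sigma_E)+2\kappa2^js_j\Sigma_N\lesssim\frac\eta{d+1}(\Sigma_A+\Sigma_E+\Sigma_N).$$
Each estimate contains exactly one error of level $d$. That level contributes at most
$$\frac\eta{\chi^2}\big(S\sigma_G^2+2^d\beta_G^2\Sigma_N\big)+\eta\Sigma_N\le2\eta\Sigma_N,$$
where we used $2^d\le\chi$ and $\sigma_G^2/\epsilon^2+\chi\beta_G^2\le\chi^2$. If $\sigma_G=\infty$, the first term is absent. Summing over levels proves the error bound.

Level $j<d$ has at most $S/2^j$ calls, each costing $\widetilde O(1+\kappa4^j/Q+\kappa2^j\nu)$ rounds. Level $d$ has at most $2S/2^d\le4\max\{1,S\sqrt{\kappa/m_0}\}$ calls, each costing $\widetilde O(1+m_0/Q+\kappa2^d\nu)$. Summing and using $\kappa2^d\le\sqrt{m_0\kappa}$ gives the claimed cost. ∎

## C Lower Bound (Theorem 2)

Notation in this appendix is local. We split a chain between two groups of clients, as in [22]. Instance 2 adapts the dual paths of [7] and their use in finite sums in [4]. Instance 3 uses a quadratic lifting in the spirit of [9].

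### C.1 Auxiliary facts

**The chain of [21].** Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\Psi(t)=0$ otherwise. Let $\Theta(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. Define
$$h(r,t)=\Psi(-r)\Theta(-t)-\Psi(r)\Theta(t),\qquad\bar f(u)=\sum_{j=1}^Mh(u_{j-1},u_j),\quad u_0=1.$$
The function $h$ and its first and second derivatives are bounded. Both first partial derivatives are nonpositive, and $\nabla h(0,t)=0$. By [21, Lemma 2],
$$|u_M|<1\ \Longrightarrow\ \|\nabla\bar f(u)\|>1. \tag{16}$$

**Counting rounds.** Suppose $\|\nabla\Phi(\hat x)\|\ge2\epsilon$ unless $R$ designated links have been crossed. Suppose also that a round crosses at most one link, and does so with conditional probability at most $\pi$. The accuracy requirement forces all $R$ links to be crossed with probability at least $3/4$. The expected number of crossings is at most $\pi\,\mathbb ET$. Thus
$$\mathbb ET\ge3R/(4\pi). \tag{17}$$

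**Scaling.** Suppose an instance has constants $L_0,\mu_0$, initial primal and dual gaps at most $\Delta_0$, and gradient barrier $\epsilon_0$. Replace $f_i$ by $(L\rho^2/L_0)f_i(\cdot/\rho)$, where $\rho=2\epsilon L_0/(L\epsilon_0)$. The barrier becomes $2\epsilon$. The new instance is admissible provided
$$L_0/\mu_0\le\kappa,\qquad4L_0\Delta_0/\epsilon_0^2\le L\Delta/\epsilon^2. \tag{18}$$

### C.2 Proof of Theorem 2

It suffices to obtain each term on some instance and then take the instance with the largest bound.

**Instance 1: the term $n/P$.** Let $f_i=\frac L2x^2-\frac\mu2y^2+2n\epsilon x\,\mathbf 1\{i=1\}$. The primal gap is $2\epsilon^2/L$. Until client 1 participates, the output is $0$, where $\Phi'(0)=2\epsilon$. Apply (17) with $R=1$ and $\pi=P/n$.

**Instance 2: smooth, dual-concave clients.** Take two disjoint groups of $g\le n/2$ clients each, and put $q=n/g$. Let $K\ge3$ be odd. For $x=(a,b)\in\mathbb R^{2M}$, $b_0=1$ and $y^1,\dots,y^M\in\mathbb R^K$, define
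$$F=\sum_{j=1}^M\Big[h(b_{j-1},a_j)-\frac{c_1}2(a_j^2+b_j^2)+\frac{a_jy_1^j-b_jy_K^j}{\sqrt{qK}}-\frac{\|y^j\|^2}{2qK^2}-\frac1{2q}\sum_{k=1}^{K-1}(y_k^j-y_{k+1}^j)^2\Big].$$
The terms of the inner sum are the links. Give the odd links to the first group and the even links to the second, multiplied by $q$. Give all other terms to every client.

Let $\mathcal L$ be the Laplacian of the $K$-vertex path, and let $v=(\mathcal L+K^{-2}I)^{-1}e_1$. The entries of $v$ are nonnegative because $\mathcal L+K^{-2}I$ is an M-matrix. Summing rows of the linear system gives
$$\sum_kv_k=K^2,\qquad v_k-v_{k+1}=K^{-2}\sum_{l>k}v_l\in[0,v_{k+1}/K].$$
Hence $K/e\le v_K\le K\le v_1\le eK$. Set $c_1=(v_1-v_K)/K$ and $c_2=v_K/K\in[1/e,1]$. Maximizing over $y$ gives
$$\Phi(a,b)=\Upsilon(a,b)+\tfrac{c_2}2\|a-b\|^2,\qquad\Upsilon(a,b)=\sum_jh(b_{j-1},a_j).$$
Each $f_i$ is $L_0$-smooth for an absolute $L_0$, and $1/(qK^2)$-strongly concave in $y$. We can take $\Delta_0\lesssim M$.

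The vectors $\nabla_a\Upsilon$ and $\nabla_b\Upsilon$ have nonpositive entries, and their sum is $\nabla_a\Phi+\nabla_b\Phi$. So $\|\nabla_a\Upsilon\|\le2\|\nabla\Phi\|$, and consequently $c_2\|a-b\|\le3\|\nabla\Phi\|$. Since $\nabla\bar f(a)=(\nabla_a\Upsilon+\nabla_b\Upsilon)(a,a)$, smoothness of $\Upsilon$ gives
$$\|\nabla\bar f(a)\|\lesssim\|\nabla\Phi(a,b)\|.$$
By (16), there is an absolute barrier $\epsilon_0>0$ whenever $a_M=0$.

Coordinates can be discovered only in the order $a_1,y_1^1,\dots,y_K^1,b_1,a_2,\dots$. Only a holder of link $k$ can discover $y^j_{k+1}$. Because $K$ is odd, consecutive links belong to different groups, also across blocks. A round thus crosses at most one link, with probability at most $\min\{1,P/q\}$. Reaching $a_M$ requires $(M-1)(K-1)$ crossings.

If $q\le\kappa/(9L_0)$, then (18) permits $M\asymp L\Delta/\epsilon^2$ and $K\asymp\sqrt{\kappa/q}$. By (17),
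$$\mathbb ET\gtrsim\sqrt{\kappa/q}\,\max\{1,q/P\}\,L\Delta/\epsilon^2.$$
Taking $g=\lfloor n/2\rfloor$ gives the coefficient $\sqrt\kappa$. Taking $g=\lceil9L_0n/\kappa\rceil$ gives $q\asymp\min\{n,\kappa\}$, and hence the coefficient $\min\{\sqrt{n\kappa},\kappa\}/P$. Both choices are valid once $\kappa\ge36L_0$.

**Instance 3: the averaged conditions, with $\kappa<n$.** Let $\ell_1\ge1$ be an absolute smoothness bound for $\bar f$ and for the sums of its odd and of its even terms. For $1\le k\le\sqrt n$, put $\vartheta=k/(\ell_1\sqrt n)$ and
$$F(x,y)=\vartheta\bar f(y)-\|y-kx\|^2.$$
Every client holds the quadratic. Client 1 holds $n\vartheta$ times the odd terms of $\bar f$, and client 2 holds $n\vartheta$ times the even terms.

Since $\vartheta\ell_1\le1$, the function $F(x,\cdot)$ is $1$-strongly concave. Moreover, $V_x+V_y\lesssim k^4\|w-w'\|^2$, and
$$V_y((x,y'),(x,y))\le(8+4k^2)\|y'-y\|^2\le24k^2\,\mathcal B(x;y',y).$$
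So (2) holds with $\mu_0=1$ and $L_0=Ck^2$, for an absolute $C\ge1$. Choose $k^2=\kappa/C$. Boundedness of $h$ allows $\Delta_0\lesssim\vartheta M$.

The dual maximizer $y$ at $x$ satisfies
$$2(y-kx)=\vartheta\nabla\bar f(y),\qquad\nabla\Phi(x)=k\vartheta\nabla\bar f(y).$$
If $x_M=0$ and $\|\nabla\bar f(y)\|\le1$, then $|y_M|\le\vartheta/2<1$, contradicting (16). Thus $\epsilon_0=k\vartheta$ is a barrier while $x_M=0$.

Coordinate $x_j$ is discovered only after $y_j$. Coordinate $y_j$ is discovered only after $y_{j-1}$, and only by the holder of term $j$. Hence (17) applies with $R=M$ and $\pi=P/n$.

Condition (18) permits $M=\lfloor c'\vartheta L\Delta/\epsilon^2\rfloor$ for an absolute $c'>0$. If $M\ge1$, we obtain $\mathbb ET\gtrsim\sqrt{n\kappa}\,L\Delta/(P\epsilon^2)$. If $M=0$, that quantity is $O(n/P)$, and Instance 1 supplies the bound. ∎
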